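# A LOWER BOUND FOR ITERATIVE METHODS WITH NEARLY NONEXPANSIVE MAPPINGS IN HILBERT SPACES

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $N\ge2$ mappings of an infinite-dimensional Hilbert space be nonexpansive up to an additive defect $a>0$ and have a common fixed point of norm at most $R$. We prove that, for large $R/\varepsilon$, every deterministic or randomized algorithm needs at least $cNaR^3/(\varepsilon^4\log^6(R/\varepsilon))$ evaluations, in the worst case, to make all residuals at most $\varepsilon$. A deterministic algorithm attains this bound up to logarithmic factors when $\max\{N^{-1/2},\varepsilon/R\}\le aR/\varepsilon^2\le1/800$. As a consequence, for certain defect sequences allowed by the convergence theorem of Tuyen, Quy and Trang, their parallel method uses an optimal number of evaluations up to logarithmic factors.

**Keywords.** Variational inequality; Nearly nonexpansive mapping; Common fixed point; Oracle complexity.

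## 1. INTRODUCTION

Let $C$ be a nonempty closed convex subset of a real Hilbert space $H$. We say that $T:C\to C$ has *defect* $a$ if
$$\|Tx-Ty\|\le\|x-y\|+a,\quad\forall x,y\in C.$$
A sequence of mappings whose defects tend to zero is called a sequence of nearly nonexpansive mappings [14]. Such sequences arise when a nonexpansive mapping is computed with increasing accuracy.

Yamada [16] introduced the hybrid steepest-descent method for variational inequalities over fixed point sets. Sahu, Kang and Sagar [9] treated one sequence of nearly nonexpansive mappings, and Tuyen [12] treated finitely many by a cyclic method. In 2020, Tuyen, Quy and Trang proved the following result for a parallel method.

**Theorem 1.1** ([13, Theorem 3.1]). *Let $F:C\to H$ be $k$-Lipschitzian and $\eta$-strongly monotone, and let $V:C\to H$ be $L$-Lipschitzian. Let $0<\mu<2\eta/k^2$ and $0\le\gamma L<1-\sqrt{1-\mu(2\eta-\mu k^2)}$. For $i=1,\dots,N$, let $T_{i,n}:C\to C$ have defect $a_{i,n}$ and converge to $T_i$ uniformly on bounded sets. Assume that $S=\bigcap_iFix(T_i)=\bigcap_{i,n}Fix(T_{i,n})\ne\emptyset$. Given $x_0\in C$, put*
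$$\begin{aligned}y_n^i&=\beta_{i,n}x_n+(1-\beta_{i,n})T_{i,n}x_n,\qquad i_n\in\operatorname*{argmax}_i\|y_n^i-x_n\|,\\x_{n+1}&=P_C[\alpha_n\gamma Vx_n+(I-\alpha_n\mu F)y_n^{i_n}],\end{aligned}\tag{1.1}$$
*where $\alpha_n\in(0,1)$ and the $\beta_{i,n}$ lie in a compact subset of $(0,1)$. If $\alpha_n\to0$, $\sum\alpha_n=\infty$ and $a_{i,n}/\alpha_n\to0$, then $\{x_n\}$ converges strongly to the solution of the variational inequality for $\mu F-\gamma V$ over $S$.*

Each step of (1.1) evaluates $N$ mappings and uses one of the values. This expense is a familiar objection to remotest set controls [6, Section 5.4.2]. We ask how much of it can be avoided, even if one only wants a point $x$ with
$$\max_{1\le i\le N}\|x-T_ix\|\le\varepsilon.\tag{1.2}$$

Let $R$ bound the distance from the starting point to a solution, and put $\rho=R/\varepsilon$. For one nonexpansive mapping, the optimal number of evaluations has order $\rho$ [8]. For one Lipschitzian mapping see [2], and for the residual of a sum of monotone operators see [17].

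The closest results with many constraints concern convex functions. Woodworth and Srebro [15] showed that deterministic minimization of an average of $N$ Lipschitz convex functions takes order $N\rho$ proximal evaluations. For their maximum, the subgradient method uses order $N\rho^2$ evaluations. Carmon, Jambulapati, Jin and Sidford [5] and Asi et al. [1] showed that the randomized complexity is only $N\rho^{2/3}+\rho^2$, up to logarithmic factors. In that setting, examining every constraint at every step is far from optimal.

In this paper, we show that for nearly nonexpansive mappings the possible saving is limited by the defect. Put
$$\nu=aR/\varepsilon^2.$$

i) If $H$ is infinite-dimensional, $N\ge2$, $a>0$ and $\rho\ge2^{12}$, every randomized algorithm for (1.2) needs at least $c\,\nu N\rho^2/\log^6\rho$ evaluations in the worst case (Theorem 3.1).

ii) If $\max\{N^{-1/2},\rho^{-1}\}\le\nu\le1/800$, then $O(\nu N\rho^2\log^2N)$ deterministic evaluations suffice (Theorem 3.2).

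Thus, in this range, the complexity is $NaR^3/\varepsilon^4$ up to logarithmic factors. We know of no published lower bound that exhibits this dependence on the defect. For smaller $\nu$ the lower bound remains valid, but we do not claim that it is sharp.

In Section 4, we apply these results to (1.1) with $\alpha_n=1/(n+2)$. In the range specified there, the ratio $a_n/\alpha_n$ of Theorem 1.1 is, up to logarithmic factors, the fraction of the evaluations of (1.1) that cannot be saved. We also treat Lipschitzian mappings and inexact resolvents.

## 2. PRELIMINARIES

From now on, $H$ is separable and infinite-dimensional, $C=H$, the starting point is $0$, and $N\ge2$. The letters $c,c'$ in complexity bounds denote positive absolute constants.

An *instance* consists of mappings $T_1,\dots,T_N:H\to H$ with defect $a$ and a common fixed point $p$ with $\|p\|\le R$. It is called *regular* if each $T_i$ is $(1+a/(6R))$-Lipschitzian and there are strict contractions $T_i'$ such that
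$$T_i'p=p,\qquad\sup_{x\in H}\|T_ix-T_i'x\|\le a/2.$$
The last inequality already implies that $T_i$ has defect $a$.

An *algorithm* knows $N,R,a,\varepsilon$. In one *evaluation* it chooses $(i,y)$ and receives $T_iy$. Its choices and its output are measurable functions of the earlier answers and of a random seed. It *succeeds* if its output satisfies (1.2). Only evaluations are counted.

We need four elementary lemmas.

**Lemma 2.1.** *Let $T$ have defect $a\le R$, and put $A=(I-T)/2$. If $\|x-y\|\le3R$, then*
$$\langle Ax-Ay,x-y\rangle\ge\|Ax-Ay\|^2-2aR.$$

*Proof.* We have
$$\langle Ax-Ay,x-y\rangle-\|Ax-Ay\|^2=\tfrac14\big(\|x-y\|^2-\|Tx-Ty\|^2\big)\ge-\tfrac14(6aR+a^2).\qquad\square$$

The *dyadic blocks* of $\{1,\dots,2^l\}$ are this set and the intervals obtained from it by repeated halving. The halves of a block $B$ are denoted by $B',B''$. We write $g(B)=\sum_{j\in B}g_j$.

**Lemma 2.2.** *Let $g_j,z_j\in H$ and $E_j\ge0$ for $1\le j\le2^l$. Suppose that $\|z_j-z_k\|^2\le\sum_{t\in B}E_t$ whenever $j,k$ lie in a dyadic block $B$. If $\bar z$ is the mean of the $z_j$, then*
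$$\sum_j\langle g_j,z_j-\bar z\rangle\le\frac12\Big(\sum_{|B|\ge2}\|g(B')-g(B'')\|^2\Big)^{1/2}\Big(l\sum_tE_t\Big)^{1/2}.$$

*Proof.* Let $\bar z_B$ be the mean over $B$. By induction on $l$, the left side equals the Haar expansion
$$\frac12\sum_{|B|\ge2}\langle g(B')-g(B''),\bar z_{B'}-\bar z_{B''}\rangle.$$
Moreover, $\|\bar z_{B'}-\bar z_{B''}\|^2\le\sum_{t\in B}E_t$, and each $t$ lies in $l$ of these blocks. Apply the Cauchy–Schwarz inequality. □

**Lemma 2.3.** *Any $2^l$ vectors of norm at most $G$ can be ordered so that $\|g(B')-g(B'')\|^2\le2|B|G^2$ for every dyadic block with $|B|\ge2$.*

*Proof.* Group the vectors in pairs. Choose the signs of the pair differences successively, so that each has a nonpositive inner product with the preceding sum. The final sum has squared norm at most $2^{l-1}\cdot4G^2$. The signs divide the vectors into two halves. Repeat within each half. □

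**Lemma 2.4.** *If $e,v\in H$ and $\|v\|\le1$, then, with $e/\|e\|=0$ for $e=0$,*
$$\cosh\|e+v\|\le(1+\|v\|^2)\cosh\|e\|+\sinh\|e\|\,\langle e/\|e\|,v\rangle.$$

*Proof.* The Hessian of $\cosh\|\cdot\|$ at $y$ has norm at most $\cosh\|y\|$. Also $\cosh\|e+tv\|\le\exp(t)\cosh\|e\|$ for $t\ge0$. Use Taylor's formula and $\int_0^1(1-t)\exp(t)\,dt<1$. □

## 3. MAIN RESULTS

### 3.1. The lower bound

Let $E$ be a Euclidean space with a fixed finite set of coordinates, and let $\omega$ be a random element of a finite set. A *family with source* $c_0\ge0$ consists of nonexpansive mappings $\Theta_i^\omega:E\times\mathbb R\to E$, $1\le i\le N$, and points $p^\omega$ such that
$$\Theta_i^\omega(p^\omega,c_0)=p^\omega,\qquad\|p^\omega\|\le R/2.$$
Products carry the Euclidean norm. We usually omit $\omega$.

Consider algorithms that evaluate $\Theta_i(\cdot,0)$, that is, the mappings with the source switched off. Following [4], such an algorithm is *zero-respecting* if every query and the output are supported in the union $\Sigma$ of the supports of the earlier answers. The family is *$Q$-hard* if every deterministic zero-respecting algorithm with at most $Q$ evaluations has probability at most $1/4$ of returning a point $\xi$ with
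$$\max_i\|\xi-\Theta_i(\xi,0)\|\le8\varepsilon.\tag{3.1}$$
By averaging, the same then holds for algorithms with a seed independent of $\omega$.

Our first proposition shows that a defect $a$ can conceal a source of order $\sqrt{aR}$. The combination of a random rotation with a threshold follows [15].

**Proposition 3.1.** *Let $0<a\le\varepsilon\le R$. Suppose that there is a $Q$-hard family with $c_0^2\le aR/32$. Then every algorithm with at most $Q$ evaluations succeeds with probability less than $1/2$ on some regular instance.*

*Proof.* Put $\widehat E=E\times\mathbb R$, $D=\dim\widehat E$ and $\eta=a/(16R)$. Define
$$G_i(\xi,\lambda)=\big(\Theta_i(\xi,2c_0\lambda/R),\lambda\big).$$
These mappings fix $q^\omega=(p^\omega,R/2)$, and their Lipschitz constants are at most $(1+4c_0^2/R^2)^{1/2}\le1+\eta$.

Let $\chi$ act on each coordinate of $\widehat E$ by
$$\chi(t)=\operatorname{sign}(t)\min\{|t|,(1+\eta)(|t|-t_0)_+\}.$$
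This function is $(1+\eta)$-Lipschitzian, vanishes on $[-t_0,t_0]$, and satisfies $|\chi(t)-t|\le t_0$. Choose $t_0>0$ so small that $t_0\sqrt D\le\varepsilon$ and $\chi(q^\omega)=q^\omega$ for all $\omega$.

Let $U$ be a uniformly distributed linear isometry of $\widehat E$ into a fixed $D'$-dimensional subspace of $H$, independent of $\omega$ and of the seed. Let $P$ be the projection onto the ball of radius $2R$ about $0$. Set
$$T_i=UG_i\chi U^*P,\qquad p=Uq^\omega.$$
Then $T_ip=p$ and $\|p\|\le R$. The Lipschitz constant of $T_i$ is at most $(1+\eta)^2<1+a/(6R)$. Hence
$$T_i'=p+\frac{T_i-p}{1+a/(6R)}$$
is a strict contraction. Since $\|T_ix-p\|\le3R(1+\eta)^2$, we have $\|T_ix-T_i'x\|\le a/2$. Thus the instance is regular.

Given an algorithm, we simulate it as follows. When it asks for $(i,y)$, form $\xi\in E$ by keeping the coordinates of $\chi(U^*Py)$ that belong to $\Sigma$ and setting the others to zero. Evaluate $\Theta_i(\xi,0)$ and answer $U(\Theta_i(\xi,0),0)$. Convert the output in the same way. This is a zero-respecting algorithm whose seed includes $U$.

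Let $u_j$ be the columns of $U$. Call the simulated run *good* if $|\langle u_j,Py\rangle|\le t_0$ for each query or output $y$ and each coordinate $j$ of $\widehat E$ outside the current $\Sigma$.

At any time, the simulation has used only the columns indexed by $\Sigma$. Conditionally on these columns, $\omega$ and the seed, every other column is uniform on the unit sphere of their orthogonal complement in the $D'$-dimensional subspace. By Markov's inequality, the run fails to be good with probability at most
$$\frac{4(Q+1)DR^2}{t_0^2(D'-D)}.$$
Choose $D'$ so that this is at most $1/8$. In a good run, all simulated answers equal the true ones.

Suppose that a good run returns a point $x$ satisfying (1.2). Put $s=\|Px-p\|$. If $x\ne Px$, then $R\le s\le3R$ and
$$s+\tfrac13\|x-Px\|\le\frac{\langle x-p,Px-p\rangle}{s}\le\|x-p\|\le\varepsilon+\|T_iPx-p\|\le\varepsilon+s+a.$$
So in every case $\|x-Px\|\le6\varepsilon$, and $\|Px-T_ix\|\le7\varepsilon$. The converted output $\xi$ satisfies $\|U^*Px-(\xi,0)\|\le\varepsilon$, and therefore (3.1).

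The success probability, averaged over $(\omega,U)$, is thus at most $1/4+1/8$. Some choice of $(\omega,U)$ gives the required instance. □

The hard family is built from two mappings of $\mathbb R^3$ that agree on an axis.

**Lemma 3.1.** *For $0<\varphi\le1/2$, there are nonexpansive mappings $\Gamma_0,\Gamma_1:\mathbb R^3\to\mathbb R^3$ with the following properties:*

a) *$\Gamma_0(t,0,0)=\Gamma_1(t,0,0)=|t|(\cos\varphi,\sin\varphi,0)$;*

b) *for $b>0$, $\Gamma_0(b\cos\varphi,b\sin\varphi,0)=(b,0,0)$ and $\Gamma_1(b\cos\varphi,b\sin\varphi,b)=(b,b,0)$;*

c) *the third coordinate of $\Gamma_0$ vanishes, and that of $\Gamma_1(t,y,w)$ is at least*
$$\sqrt{\varphi/2}\,\min\Big\{\sqrt{y^2+w^2},\ |t|-\sqrt{y^2+w^2}\Big\}.$$

*Proof.* The mapping
$$\Gamma_0(t,y,w)=(|t|\cos\varphi+y\sin\varphi,\ |t|\sin\varphi-y\cos\varphi,\ 0)$$
is nonexpansive and has the stated properties.

For $0\le\theta\le\pi/4$, put
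$$\lambda=\varphi+(1-4\varphi/\pi)\theta,\qquad\beta=\sqrt\varphi\min\{\theta,\pi/4-\theta\},$$
$$\gamma(\theta)=(\cos\beta\cos\lambda,\ \cos\beta\sin\lambda,\ \sin\beta).$$
For $\theta\ge\pi/4$, put $\gamma(\theta)=\gamma(\pi/4)=(1,1,0)/\sqrt2$. This curve lies on the unit sphere, and its squared speed is at most $(1-4\varphi/\pi)^2+\varphi\le1$. Thus $\langle\gamma(\theta),\gamma(\theta')\rangle\ge\cos(\theta-\theta')$ on $[0,\pi/2]$.

Write $(|t|,\sqrt{y^2+w^2})=\varrho(\cos\theta,\sin\theta)$ with $0\le\theta\le\pi/2$, and define $\Gamma_1(t,y,w)=\varrho\gamma(\theta)$. The passage from $(t,y,w)$ to this point of the plane is nonexpansive. The law of cosines then shows that $\Gamma_1$ is nonexpansive.

In a) we have $\theta=0$. In b) we have $\varrho=\sqrt2\,b$ and $\theta\ge\pi/4$. For c), the bound is nonpositive when $\theta\ge\pi/4$. Otherwise, concavity of the sine gives
$$\varrho\sin\beta\ge\sqrt\varphi\,\min\{\varrho\sin\theta,\ \varrho(\cos\theta-\sin\theta)/\sqrt2\}.\qquad\square$$

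**The construction.** Fix integers $h\ge0$, $n\ge2$ and numbers $b>0$, $0<\varphi\le1/2$. Put $K=2^h$. An *interval of level* $s\in\{0,\dots,h\}$ is an interval $I=[l,r]\subset[0,K]$ of length $|I|=2^s$ with $l$ divisible by $2^s$. To each interval assign an independent uniform index $\omega(I)\in\{1,\dots,n\}$.

The space $E$ has the coordinates $\tau_0,\dots,\tau_K$. For each interval $I$ of positive level, it also has the coordinates
$$v_I,\qquad w_{I,i,k}\quad(1\le i\le n,\ 1\le k\le|I|).$$
We define four kinds of mappings of $(\xi,\zeta)\in E\times\mathbb R$. All assignments are simultaneous, and coordinates not mentioned are unchanged.

- $O$ sets $\tau_0$ equal to $b$.
- $X_{e,i}$, for $e\in\{0,1\}$ and $1\le i\le n$, exchanges $\tau_{j-1}$ and $\tau_j$ for every $j\equiv e\pmod2$ with $\omega([j-1,j])=i$.
- $W_s$, for $1\le s\le h$, exchanges $w_{I,\omega(I),|I|}$ and $\tau_r$ for every $I=[l,r]$ of level $s$.
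- $Y_{s,i}$, for $1\le s\le h$ and $1\le i\le n$, makes the assignments
$$(\tau_l,w_{I,i,1},v_I)\leftarrow\Gamma(\tau_l\cos\varphi,\ \tau_r\sin\varphi,\ w_{I,i,|I|}),\qquad w_{I,i,k+1}\leftarrow w_{I,i,k}\quad(k<|I|)$$
for every $I=[l,r]$ of level $s$. Here $\Gamma=\Gamma_1$ if $i=\omega(I)$, and $\Gamma=\Gamma_0$ otherwise. It also sets $\tau_K\leftarrow\tau_K\cos^2\varphi+\zeta\sin\varphi$.

All these mappings are nonexpansive. For $Y_{s,i}$, split each $\tau_j$ with $2^s\mid j$ isometrically into $(\tau_j\cos\varphi,\tau_j\sin\varphi)$. The assignments then apply nonexpansive mappings to disjoint groups of inputs.

Define $p^\omega$ by giving all $\tau_j$ and all $w_{I,\omega(I),k}$ the value $b$, and all other coordinates the value $0$. By Lemma 3.1 b), every mapping sends $(p^\omega,c_0)$ to $p^\omega$, where
$$c_0=b\sin\varphi,\qquad\|p^\omega\|^2\le(h+2)Kb^2.\tag{3.2}$$
There are at most $(h+2)(n+1)$ mappings. We add copies of $(\xi,\zeta)\mapsto\xi$ to reach $N$.

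The mappings $X_{e,i}$ hide each link of a chain among $n$ candidates, as in [5]. By themselves, they would allow an approximate solution in which $\tau_j$ decreases slowly from $b$ to $0$. The mappings $Y_{s,i}$ and $W_s$ exclude this.

**Proposition 3.2.** *Let $\Lambda\ge h+3$, $\varphi^2\Lambda\le1/2$, $\Delta=72\varepsilon/\sqrt\varphi$ and $b=\Lambda\Delta$. Then every point satisfying (3.1) has $\tau_K>0$.*

*Proof.* The mappings $O$ and $X_{e,i}$ give $|\tau_0-b|\le8\varepsilon\le\Delta$ and $|\tau_j-\tau_{j-1}|\le8\varepsilon$.

Let $I=[l,r]$ have level $s\ge1$. A mapping $Y_{s,i}$ with $i\ne\omega(I)$ gives $|v_I|\le8\varepsilon$, and $W_s$ gives $|w_{I,\omega(I),|I|}-\tau_r|\le8\varepsilon$. Using $Y_{s,\omega(I)}$, we conclude that the third coordinate of $\Gamma_1(\tau_l\cos\varphi,\tau_r\sin\varphi,\tau_r)$ is at most $24\varepsilon$. By Lemma 3.1 c),
$$\min\Big\{|\tau_r|\sqrt{1+\sin^2\varphi},\ |\tau_l|\cos\varphi-|\tau_r|\sqrt{1+\sin^2\varphi}\Big\}\le\Delta/2.$$
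Since $\cos\varphi/\sqrt{1+\sin^2\varphi}\ge1-\varphi^2$, it follows that
$$\tau_r\ge\Delta\quad\Longrightarrow\quad\tau_r\ge(1-\varphi^2)|\tau_l|-\Delta/2.\tag{3.3}$$

We claim that, for every interval $[l,r]$ of level $s$ and every $t\in[(s+2)\Delta,b]$,
$$\tau_l\ge t\quad\Longrightarrow\quad\tau_r\ge t-\Delta.$$
This is clear for $s=0$. For $s\ge1$, apply the induction hypothesis to the left half with $t$, and to the right half with $t-\Delta$. It gives $\tau_r\ge t-2\Delta\ge\Delta$. Now (3.3) improves this to
$$\tau_r\ge t-\varphi^2b-\Delta/2\ge t-\Delta.$$
Finally, apply the claim to $[0,K]$ with $t=b-\Delta$. □

The next proposition shows that the additional mappings give no shortcut to $\tau_K$.

**Proposition 3.3.** *A deterministic zero-respecting algorithm with at most $Q$ evaluations returns a point with $\tau_K\ne0$ with probability at most $4Q/(nK)$.*

*Proof.* We maintain a nondecreasing integer $J$, initially $0$. An interval $[l,r]$ is *closed* if $r\le J$, and *active* if $l\le J<r$. Each level has at most one active interval.

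An evaluation of $Y_{s,i}$ is *charged* to $(I,i)$, where $I$ is the active interval of level $s$. An evaluation of $X_{e,i}$ is charged to $([J,J+1],i)$ if $J+1\equiv e\pmod2$. There are no other charges, and none once $J=K$. When $(I,i)$ receives its $|I|$-th charge, we say that $i$ is *tested* on $I=[l,r]$. If $i=\omega(I)$, the test succeeds and $J$ is raised to $r$.

We prove three assertions by induction on the number of evaluations.

1. $\Sigma$ contains no $\tau_j$ with $j>J$.
2. If $I$ is not closed and $w_{I,i,k}\in\Sigma$, then $(I,i)$ has received at least $k$ charges.
3. Each answer is determined by the query, the updated $J$, and the indices $\omega(I)$ of the closed intervals.

Consider one evaluation. The assignments belonging to intervals that are closed after the update are consistent with all three assertions. Let $I=[l,r]$ be any other interval. Then $(I,\omega(I))$ has fewer than $|I|$ charges. So the query has $\tau_r=0$ and, if the level is positive, $w_{I,\omega(I),|I|}=0$.

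Consequently, $W_s$ exchanges two zeros on $I$. If $X_{e,i}$ makes an exchange on $I$, then also $\tau_l=0$, since otherwise $I$ was active and has just been closed.

In $Y_{s,i}$, the mapping $\Gamma$ is evaluated at $(\tau_l\cos\varphi,0,0)$, where $\Gamma_0$ and $\Gamma_1$ agree. If $I$ was active, the support of $(w_{I,i,k})_k$ advances by at most one place, and $(I,i)$ receives a charge. If it was not active, all these inputs and outputs vanish. Finally, since $\zeta=0$, the last assignment of $Y_{s,i}$ preserves $\tau_K=0$. This proves the three assertions.

Record the outcomes of all tests and the indices of all closed intervals. By assertion 3, this record determines the run. Conditionally on it, the index of an interval that is not closed is uniform on the values not yet tested. Hence the $j$-th test on $I$ succeeds with conditional probability $1/(n-j+1)$, which is at most $2/n$ for $j\le n/2$.

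Let $t_I$ be the total number of tests on $I$. Then
$$\mathbb P(\text{a test on }I\text{ succeeds})\le\frac2n\mathbb Et_I+\mathbb P(t_I>n/2)\le\frac4n\mathbb Et_I.$$
A success on $I$ raises $J$ by at most $|I|$, and $\sum_I|I|t_I\le Q$. Therefore the final value of $J$ satisfies $\mathbb EJ\le4Q/n$. By assertion 1, an output with $\tau_K\ne0$ requires $J=K$. Markov's inequality completes the proof. □

**Theorem 3.1.** *Let $N\ge2$, $a>0$ and $\rho=R/\varepsilon\ge2^{12}$. Every algorithm that succeeds with probability at least $1/2$ on each regular instance uses, in the worst case, at least*
$$c\,\frac{NaR^3}{\varepsilon^4\log^6\rho}$$
*evaluations. If $aR\ge2^{12}\varepsilon^2$, no finite bound on the number of evaluations suffices.*

*Proof.* Decreasing $a$ shrinks the class of regular instances. So we may assume that $\nu=aR/\varepsilon^2\le2^{12}$, and then $a\le\varepsilon$.

If $\nu=2^{12}$, take $E=\mathbb R$, $c_0=9\varepsilon$ and $\Theta_\pm(\xi,\zeta)=\pm(\zeta-c_0)$, repeating one mapping if $N>2$. No point satisfies (3.1), and $c_0^2\le aR/32$. Proposition 3.1 applies for every $Q$. This proves the last assertion.

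For the first assertion, put
$$\Lambda=\lceil2\log_2\rho\rceil+3,\qquad K_0=\frac{\nu\rho^2}{2^{33}\Lambda^5}.$$
It suffices to prove the lower bound $NK_0/(64\Lambda)$.

**Case 1.** $N<4\Lambda$. Put $m=\lfloor\rho^2/324\rfloor$ and $c_0=0$, and use the mappings
$$(\xi_1,\dots,\xi_m,v)\mapsto\big(9\varepsilon,\xi_1,\dots,\xi_{m-1},\pm(\xi_m-9\varepsilon)\big).$$
Their common fixed point has norm $9\varepsilon\sqrt m\le R/2$. After at most $m-1$ evaluations, a zero-respecting algorithm has $\xi_m=0$, so (3.1) fails. Proposition 3.1 gives the lower bound $m\ge NK_0/(64\Lambda)$.

In the remaining cases, put $n=\lfloor N/\Lambda\rfloor-1$, so that $n\ge N/(2\Lambda)\ge2$.

**Case 2.** $N\ge4\Lambda$ and $K_0<2$. Use the construction with $h=0$ and $b=24\varepsilon$. No mapping depends on $\zeta$, so we may take $c_0=0$. Also $\|p^\omega\|\le R/2$, and (3.1) implies $\tau_1\ge8\varepsilon$. By Proposition 3.3, the family is $\lfloor n/16\rfloor$-hard. This gives the lower bound $n/16\ge NK_0/(64\Lambda)$.

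**Case 3.** $N\ge4\Lambda$ and $K_0\ge2$. Let $K=2^h$ be the largest power of two not exceeding $K_0$. Since $K_0\le\rho^2$, we have $h+3\le\Lambda$, and the construction uses at most $N$ mappings. Choose
$$\varphi=\frac{\nu}{2^{18}\Lambda^2},\qquad b=\frac{72\Lambda\varepsilon}{\sqrt\varphi}.$$
The assumptions of Proposition 3.2 hold. By (3.2),
$$c_0^2\le72^2\Lambda^2\varphi\,\varepsilon^2\le\frac{aR}{32},\qquad\|p^\omega\|^2\le\frac{2^{31}\Lambda^5K\varepsilon^2}{\nu}\le\frac{R^2}4.$$
By Propositions 3.2 and 3.3, the family is $\lfloor nK/16\rfloor$-hard. Proposition 3.1 gives the lower bound $nK/16\ge NK_0/(64\Lambda)$. □

### 3.2. A matching algorithm

Assume now that
$$\max\{N^{-1/2},\rho^{-1}\}\le\nu\le1/800.\tag{3.4}$$
Let $\kappa$ be the largest power of two not exceeding $1/(800\nu)$. Let $M$ be the power of two with $2N\le M<4N$. Put
$$\sigma=\frac\varepsilon{20},\qquad\delta=\frac\sigma{\sqrt\kappa},\qquad\ell=\log_2M,\qquad L=1+\log_2\kappa,\qquad d=\frac{\sigma\kappa}{4\ell}.$$
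Then $2aR\le\delta^2$, $a\le R$, $2\sigma\le R$, $\kappa\le M/2$, $\ell\ge2$ and $L\le\ell$. Write $A_i=(I-T_i)/2$.

The algorithm combines shrinking projections [11] with the hyperbolic cosine potential of Spencer [10]. The last step of its analysis is a variant of the transportation formula for enlargements of monotone operators [3].

**Algorithm 3.1.** Maintain a closed convex set $Z$, initially $H$, and the point $z=P_Z0$.

A *visit* to $i$ with offset $u$ computes $r=A_i(z+u)$, intersects $Z$ with
$$\{q:\ \langle r,z+u-q\rangle\ge\|r\|^2-\delta^2\},\tag{3.5}$$
and updates $z$. This is repeated, with the same $u$, until an update moves $z$ by at most $\delta$. The visit returns the last $r$ and the value of $z$ just before the last update.

An *epoch* starts with $e_i=0$ and $S_{i,B}=0$ for all $i$ and all dyadic blocks $B$ of $\{1,\dots,\kappa\}$. For $k=1,\dots,\kappa$, it performs the following *pass*.

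1. Put $\Phi=\sum_i\cosh(\|e_i\|/d)$ and $g_i=\Phi^{-1}\sinh(\|e_i\|/d)\,e_i/\|e_i\|$. Choose integers $n_i\ge M\cosh(\|e_i\|/d)/(2\Phi)$ with sum $M$.
2. Form a list with $n_i$ copies of each index $i$, labelled by $g_i/n_i$. Order the labels as in Lemma 2.3.
3. For each entry $i$ of the list, visit $i$ with offset $u=-L^{-1}\sum_{B\ni k}S_{i,B}$. Then add $r/n_i$ to each of the $L$ vectors $S_{i,B}$ with $k\in B$.
4. Let $z_{k,i}$ be the mean of the $n_i$ points returned for $i$, and let $\bar z_k$ be the mean of all $M$ returned points. Add $z_{k,i}-\bar z_k$ to $e_i$.

Stop after the first epoch during which $\|z\|^2$ increases by at most $d^2$. Return $\bar x=\kappa^{-1}\sum_k\bar z_k$.

The integers in step 1 exist because $M/2+N\le M$. The labels have norm at most $2/M$. Since the sets $Z$ decrease, any later value $z'$ of $z$ satisfies
$$\|z'-z\|^2\le\|z'\|^2-\|z\|^2.\tag{3.6}$$

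Fix an index $i$ and an epoch. Give each visit to $i$ the weight $\pi=1/n_i$, using the value of $n_i$ in its pass. The weights in each pass sum to $1$. Sums involving $\pi$ run over these visits. Put $\Psi=\sum_B\|S_{i,B}\|^2$.

**Proposition 3.4.** *The algorithm is well defined, and always $p\in Z$, $\|z\|\le R$ and $\|u\|\le2\sigma$. Throughout each epoch,*
$$\Psi\le4L\sigma^2,\qquad\sum\pi\|r\|^2\le8\sigma^2,\qquad\sum\pi\langle r,u\rangle\le4\sigma^2.\tag{3.7}$$

*Proof.* We use induction over the visits. If $p\in Z$ and $\|u\|\le2\sigma$, then $\|z\|\le R$ and $\|z+u-p\|\le3R$. By Lemma 2.1, $p$ belongs to (3.5). Every update other than the last one of a visit increases $\|z\|^2$ by more than $\delta^2$. Hence the visit ends.

The updated point belongs to (3.5) and is within $\delta$ of the returned point. Therefore
$$\langle r,u\rangle\ge\|r\|^2-\delta\|r\|-\delta^2.$$
The change of $\Psi$ caused by this visit is
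$$-2L\pi\langle r,u\rangle+L\pi^2\|r\|^2\le L\pi\big(2\delta^2+2\delta\|r\|-\|r\|^2\big)\le L\pi\big(4\delta^2-\tfrac12\|r\|^2\big).$$
Summing gives $\Psi+\frac L2\sum\pi\|r\|^2\le4L\kappa\delta^2=4L\sigma^2$. In particular, the next offset satisfies $\|u\|^2\le\Psi/L\le4\sigma^2$, which closes the induction.

The exact expression for the change of $\Psi$ also gives
$$\sum\pi\langle r,u\rangle=\frac12\sum\pi^2\|r\|^2-\frac\Psi{2L}\le4\sigma^2.\qquad\square$$

**Proposition 3.5.** *In the last epoch, the point $\bar x_i=\kappa^{-1}\sum_kz_{k,i}$ satisfies*
$$\|\bar x_i-\bar x\|\le\sigma,\qquad\frac1\kappa\sum\pi\langle r,z-\bar x_i\rangle\le\sigma^2.$$

*Proof.* Let $E_k$ be the increase of $\|z\|^2$ in pass $k$, so that $\sum_kE_k\le d^2$. By (3.6), $\|z_{k,i}-\bar z_k\|^2\le E_k$.

Apply Lemma 2.2 to the $M$ visits of this pass, using the increases of $\|z\|^2$ during the individual visits. By Lemma 2.3, the sum over dyadic blocks is at most $8\ell/M$. Thus
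$$\sum_i\langle g_i,z_{k,i}-\bar z_k\rangle\le\ell\sqrt{2E_k/M}.$$
By Lemma 2.4, the pass multiplies $\Phi$ by at most
$$1+\frac\ell d\sqrt{2E_k/M}+\frac{E_k}{d^2}.$$
At the end of the epoch, therefore,
$$\ln\Phi\le\ln N+\ell\sqrt{2\kappa/M}+1\le\ln N+\ell+1.$$
Hence $\|e_i\|\le d\ln(2\Phi)\le3\ell d$. Since $\bar x_i-\bar x=e_i/\kappa$, the first assertion follows.

For the second, write
$$\sum\pi\langle r,z-\bar x_i\rangle=\sum\pi\langle r,z-z_{k,i}\rangle+\sum_k\langle S_{i,\{k\}},z_{k,i}-\bar x_i\rangle,$$
where $k$ in the first sum on the right is the pass containing the visit. By (3.6), (3.7) and the Cauchy–Schwarz inequality, that sum is at most $\sqrt8\,\sigma d$. Moreover,
$$\sum_{|B|\ge2}\|S_{i,B'}-S_{i,B''}\|^2\le2\Psi\le8L\sigma^2.$$
Lemma 2.2, now applied to the passes, bounds the second sum by $\sqrt2L\sigma d$. The total is at most $4\ell\sigma d=\kappa\sigma^2$. □

**Theorem 3.2.** *Under (3.4), Algorithm 3.1 returns, on every instance, a point $\bar x$ with $\|\bar x\|\le R$ that satisfies (1.2). It uses at most*
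$$c'\,\frac{NaR^3}{\varepsilon^4}\log^2N$$
*evaluations.*

*Proof.* There are at most $1+R^2/d^2$ epochs, each with $\kappa M$ visits. In the whole run, at most $R^2/\delta^2$ evaluations are not the last of their visit. So the number of evaluations is at most
$$\kappa M+6400M\ell^2\rho^2/\kappa+400\kappa\rho^2.$$
We have $1/(1600\nu)<\kappa\le1/\nu$. By (3.4), $1/\nu\le\nu\rho^2$ and $1/\nu\le\nu N$. The total is thus $O(\nu N\rho^2\log^2N)$.

Fix $i$ and put $q=A_i\bar x$. Write $\operatorname{av}$ for the average, with weights $\pi/\kappa$, over the visits to $i$ in the last epoch. Since $\|\bar x\|\le R$, Lemma 2.1 and Propositions 3.4 and 3.5 give
$$\begin{aligned}\operatorname{av}\|q-r\|^2&\le\operatorname{av}\langle q-r,\bar x-z-u\rangle+\delta^2\\&=\langle q,\bar x-\bar x_i-\operatorname{av}u\rangle+\langle\operatorname{av}r,\bar x_i-\bar x\rangle+\operatorname{av}\langle r,z-\bar x_i\rangle+\operatorname{av}\langle r,u\rangle+\delta^2\\&\le3\sigma\|q\|+3\sigma^2+\sigma^2+4\sigma^2+\sigma^2.\end{aligned}$$
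Consequently,
$$\|q\|^2\le2\operatorname{av}\|q-r\|^2+2\operatorname{av}\|r\|^2\le6\sigma\|q\|+34\sigma^2.$$
This implies $\|q\|\le10\sigma$, that is, $\|\bar x-T_i\bar x\|\le\varepsilon$. □

**Remark 3.1.** Algorithm 3.1 is sequential and projects onto polyhedra with a growing number of faces. Its role is to show that the powers of $N,a,R,\varepsilon$ in Theorem 3.1 are exact under (3.4). We make no claim about its running time, and we have not determined the exact logarithmic factors.

## 4. APPLICATIONS

### 4.1. The parallel method for variational inequalities

Take $R=1$, $F=I$, $V=0$, $\mu=1$, $\gamma=0$, $\beta_{i,k}=1/2$, $\alpha_k=1/(k+2)$ and $x_0=0$ in Theorem 1.1. The variational inequality then asks for the point of $S$ of least norm.

Fix a nonincreasing sequence $\{a_k\}$ with $0<a_k\le\alpha_k$ and $a_k/\alpha_k\to0$. Consider all nonexpansive mappings $T_1,\dots,T_N$ whose common fixed point set $S$ meets the closed unit ball, together with all approximations satisfying
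$$\sup_x\|T_{i,k}x-T_ix\|\le a_k/2,\qquad S\subset Fix(T_{i,k}).$$
These data satisfy every assumption of Theorem 1.1.

Let $Q_n$ be the least worst-case number of evaluations with which an algorithm finds, with probability at least $1/2$, a point satisfying
$$\max_i\|x-T_ix\|\le7/\sqrt n.\tag{4.1}$$
The algorithm may evaluate any $T_{i,k}$ with $k\le2n$, in any order and at any points.

**Theorem 4.1.** *Let $N\ge2$, let $n$ exceed a suitable absolute constant, and put $\theta_n=a_{2n}/\alpha_{2n}$.*

i) *Among $x_n,\dots,x_{2n-1}$ in (1.1), the iterate with the smallest computed residual satisfies (4.1). It is found with $2nN$ evaluations.*

ii) *$Q_n\ge c\,\theta_n\,nN/\log^6n$.*

iii) *If $\theta_n\ge\max\{N^{-1/2},n^{-1/2}\}$, then $Q_n\le c'\theta_n\,nN\log^2N$.*

*Proof.* i) Take $p\in S$ with $\|p\|\le1$. Put $y_k=y_k^{i_k}$ and $r_k=\max_i\|x_k-T_{i,k}x_k\|$. Since $x_{k+1}=(1-\alpha_k)y_k$, we have
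$$\|x_{k+1}-p\|\le(1-\alpha_k)\|x_k-p\|+\tfrac32\alpha_k.$$
Thus $\|x_k-p\|\le2$. The parallelogram law now gives
$$\|x_{k+1}-p\|^2\le\alpha_k+\|y_k-p\|^2\le\|x_k-p\|^2+4\alpha_k-r_k^2/4.$$
Therefore $\sum_{k=n}^{2n-1}r_k^2\le32$. For the best index $k$, we obtain $r_k+a_k/2\le7/\sqrt n$.

ii) Apply Theorem 3.1 with $a=a_{2n}$ and $\varepsilon=14/\sqrt n$. Given a regular instance, use its mappings as $T_{i,k}$ for $k\le2n$. Use the associated strict contractions for $k>2n$ and as the limit mappings. These data are admissible, with $S=\{p\}$. A point satisfying (4.1) has residuals at most $7/\sqrt n+a/2\le\varepsilon$ for the regular instance. Since $a\ge\theta_n/(4n)$, the bound follows.

iii) If $\theta_n>1/3200$, use i). Otherwise, take $\varepsilon=7/(2\sqrt n)$ and $a=4\theta_n\varepsilon^2\ge a_{2n}$. Then (3.4) holds with $\nu=4\theta_n$. Apply Theorem 3.2 to the mappings $T_{i,2n}$. Its output satisfies (4.1) because $a_{2n}/2\le\varepsilon$. □

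**Example 4.1.** Let $a_k=1/((k+2)\ln(k+3))$. Then $Q_n\ge c\,nN/\log^7n$ for every $N\ge2$ and all large $n$. Hence no choice of control, step sizes, memory or randomization improves the evaluation count of (1.1) by more than a factor $O(\log^7n)$.

If instead $a_k=(k+2)^{-t}$ with $1<t<3/2$, and $N\ge(2n+2)^{2t-2}$, then $Q_n$ has order $Nn^{2-t}$ up to logarithmic factors. In this case, the full sweeps of (1.1) can be improved by a power of $n$.

### 4.2. Common fixed points of Lipschitzian mappings

**Corollary 4.1.** *Let $N\ge2$, $\eta>0$ and $\rho\ge2^{12}$. For $(1+\eta)$-Lipschitzian mappings with a common fixed point of norm at most $R$, solving (1.2) with probability at least $1/2$ requires $cN\eta\rho^4/\log^6\rho$ evaluations in the worst case. If*
$$\max\{N^{-1/2},\rho^{-1}\}\le4\eta\rho^2\le1/800,$$
*then $c'N\eta\rho^4\log^2N$ deterministic evaluations suffice.*

*Proof.* For the lower bound, use Theorem 3.1 with $a=6\eta R$. For the upper bound, let $P$ be the projection onto the ball of radius $2R$. The mappings $T_iP$ have defect $4\eta R$. Theorem 3.2 applies to them, and its output is fixed by $P$. □

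### 4.3. Common null points of monotone operators

**Corollary 4.2.** *Let $N\ge2$, $0<e\le\varepsilon$ and $\rho\ge2^{14}$. Consider maximal monotone operators $B_1,\dots,B_N$ with a common null point of norm at most $R$. Suppose that they are accessible only through evaluations of $J_i=(I+B_i)^{-1}$ with errors of norm at most $e$. Finding, with probability at least $1/2$, a point with $\max_i\|x-J_ix\|\le\varepsilon$ requires $cNeR^3/(\varepsilon^4\log^6\rho)$ evaluations in the worst case.*

*Proof.* Take a regular instance with $a=4e$. The mapping $J_i=(I+T_i')/2$ is firmly nonexpansive on all of $H$. By Minty's theorem [7], it is the resolvent of a maximal monotone operator, and $p$ is a null point of this operator. The mapping $(I+T_i)/2$ approximates $J_i$ within $e$. If $\|x-J_ix\|\le\varepsilon$, then $\|x-T_ix\|\le2\varepsilon+2e\le4\varepsilon$. Apply Theorem 3.1 with tolerance $4\varepsilon$. □
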